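# The Price of Feasibility in Noisy Zeroth-Order Constrained Optimization: Fundamental Limits and an Optimal Feedback Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that knows its equality constraints only through noisy measurements has to violate them in order to learn them. We determine by how much. Consider smooth nonconvex problems with $n$ variables, $m$ black-box equality constraints and Gaussian noise of level $\sigma$. Every method that finds an $\epsilon$-stationary point incurs, in the worst case, a total squared violation of $\widetilde\Omega(\sigma^2mn/\epsilon^2)$, however many queries it makes. This limit is attained by a new algorithm that applies feedback linearization to the probing signal. We also show that if every query must satisfy the constraints to within $\delta$, then the minimax number of queries is

$$\widetilde\Theta\left(\frac{n^2\sigma^2}{\epsilon^6}+\Big(1+\frac{m\sigma^2}{\delta^2}\Big)\Big(\frac n{\epsilon^2}+\frac1{\epsilon\sqrt\delta}\Big)\right).$$

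At a fixed noise level, safety is therefore free, up to logarithms, exactly down to $\delta\asymp\epsilon^2\sqrt{m/n}$. The lower bounds cover all adaptive randomized methods, provided that $m\le n/2$ and that $n$ exceeds a squared logarithm of the other parameters.

**Key words.** zeroth-order optimization; constrained optimization; feedback linearization; safe learning; oracle complexity

**MSC codes.** 90C56, 90C60, 93B52

## 1. Introduction

When an optimization method runs on a physical system, every function evaluation is an experiment, and every experiment should respect the constraints. If the constraints are unknown and their measurements are noisy, this requirement conflicts with learning. For an equality constraint $h(x)=0$ the conflict is direct, because at a feasible point the measurement of $h$ is pure noise.

Zhang, Zardini, Ozdaglar, Shamma and Li [1] approached black-box constraints from a control perspective. Their zeroth-order feedback linearization (ZOFL) algorithm treats $h$ as an output and regulates it by measuring a few Jacobian–vector products. Their analysis assumes exact function values, bounds the violation at the iterates but not at the probing points, and gives asymptotic stationarity. They leave noisy evaluations as an open problem. A sequel [2] proves a convergence rate for a random-subspace method with exact reduced derivatives.

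For inequality constraints with a strictly feasible interior, barrier methods tolerate noise and keep every query feasible [3]. They rely on room to probe inside the feasible set, and equality constraints leave no such room. This leads to the question studied here:

> *How much constraint violation is unavoidable when optimizing from noisy function values, and how many evaluations does it take to keep every experiment within a prescribed tolerance?*

**Our Contributions.** We answer both parts up to logarithmic factors. First, we design an algorithm that works from noisy values and keeps all of its queries, probes included, within any tolerance $\delta$ (Theorem 1). Second, we prove that a total squared violation of order $\sigma^2mn/\epsilon^2$ is unavoidable (Theorem 2). This holds even for a known linear objective, and a larger query budget does not help. Third, we show that the algorithm attains this limit, and that its number of queries is optimal jointly in $n,m,\sigma,\epsilon$ and $\delta$ (Theorem 3). Appendix A discusses further related work and the origin of the techniques.

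**Notations.** We write $J_h$ for the Jacobian of $h$, $\|\cdot\|$ for the Euclidean and operator norms, $G^\dagger$ for the pseudoinverse, and $\mathbf e_1$ for the first coordinate vector. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the regularity constant $\kappa$ of Section 3.2, and they are absolute in the lower bounds. A tilde hides logarithmic factors.

## 2. Preliminaries

We consider the problem

$$\min_{x\in\mathbb R^n}f(x)\quad\text{s.t.}\quad h(x)=0,\qquad h:\mathbb R^n\to\mathbb R^m. \tag{1}$$

A point is *$\epsilon$-stationary* if its Karush–Kuhn–Tucker residual satisfies

$$R(x):=\min_{\lambda\in\mathbb R^m}\|\nabla f(x)+J_h(x)^\top\lambda\|\le\epsilon .$$

### 2.1. Noisy Measurements and Measures of Safety

A query at $x_t$ returns $(\hat f(x_t),\hat h(x_t))=(f(x_t),h(x_t))+\sigma\xi_t$, where the $\xi_t\sim N(0,I_{m+1})$ are independent. An *algorithm* chooses its queries adaptively and may randomize. It stops within a finite but otherwise arbitrary budget and returns a point $\hat x$.

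A run is *$\delta$-safe* if $\|h\|\le\delta$ at every query and at $\hat x$. Its *violation energy* is the sum over all queries

$$\mathcal E:=\sum_t\|h(x_t)\|^2 .$$

In control terms, these are the $\ell_\infty$ and $\ell_2$ criteria for the regulated output.

### 2.2. Isotropic Probing: Baseline and Challenges

ZOFL starts from the two-point estimator

$$\widetilde J_h=\frac n{T_B}\sum_{i=1}^{T_B}\frac{\hat h(x+ru_i)-\hat h(x-ru_i)}{2r}\,u_i^\top,$$

with $u_i$ uniform on the unit sphere. With exact values, a tiny radius $r$ makes the probes harmless. With noise it does not.

Take $h(x)=Jx$ with $JJ^\top=I$, and probe at a feasible point. The noise contributes a mean squared error of $n^2\sigma^2/(2T_Br^2)$ to each row of $\widetilde J_h$. The probes have expected energy $2T_Br^2m/n$. The product of the two is $\sigma^2mn$ for all $r$ and $T_B$. One Jacobian of accuracy $\epsilon$ thus costs energy $\sigma^2mn/\epsilon^2$, and $\epsilon^{-2}$ such estimates cost $\sigma^2mn/\epsilon^4$. The next section reduces the cost of each iteration to $\widetilde O(\sigma^2mn)$.

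## 3. Feedback Linearization of the Probing Signal

### 3.1. Algorithm

**Key idea.** Fix a nearly feasible point $x$ and write $J=J_h(x)$. Suppose that we have a coarse *gain* $B$ with $JB\approx I$. We probe along $Qu$ for a shaping matrix $Q$. As in [1], we measure only Jacobian–vector products $G\approx JQ$, and we feed them back:

$$Q^+=Q-BG,\qquad JQ^+=(I-JB)JQ+JB(JQ-G). \tag{2}$$

Constant relative accuracy in $G$ halves the bound on $\|JQ\|$. The next round can then use probes twice as long at the same violation, until curvature limits the radius.

**Challenge.** Even a tangential probe of length $r$ can violate the constraints by order $r^2$. This appears to limit the radius to $\sqrt\delta$, which is too short for the optimal rate.

**Insight.** In a random direction, the curvature term lies within about $r^2\sqrt{m/n}$ of its mean. The mean is a single vector in $\mathbb R^m$, and feedback can cancel it. We therefore increase the radius gradually while moving the center of the probes. The center may become unsafe, but it is not queried.

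For a failure probability $\beta$, define

$$\mathcal N=\mathcal N(\epsilon,\delta):=\frac{n^2\sigma^2}{\epsilon^6}+\Big(1+\frac{m\sigma^2}{\delta^2}\Big)\Big(\frac n{\epsilon^2}+\frac1{\epsilon\sqrt\delta}\Big), \tag{3}$$

$$K=8\kappa,\quad \iota=C\log\frac{2\mathcal N}\beta,\quad \eta=c_1\epsilon,\quad \zeta=c_2\min\{\delta,\eta^2\},\quad T_A=\Big\lceil C\Big(1+\frac{m\iota\sigma^2}{\zeta^2}\Big)\Big\rceil .$$

The small constants $c_0,c_1,c_2$ are fixed in Appendix B. All directions $u_i$ below are fresh and uniform on the unit sphere.

**Algorithm 1:** $\mathrm{Probe}(x,B,Q,\omega)$, where $\omega$ is a bound on $\|JQ\|$.

- **Step 1.** Set $r=\min\{c_0\omega,\ (\zeta/\omega)\sqrt{n/(m\iota)}\}$, $j_*=\lceil4K^5r^2/\zeta\rceil$ and $y=x$.
- **Step 2.** For $j=1,\dots,j_*$, average the measurements of $h$ at $T_A$ points $y+(jr/j_*)Qu_i$. Call the average $\hat h$ and set $y\leftarrow y-B\hat h$.
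- **Step 3.** With $T_B=\lceil Cn\iota(1+n\sigma^2/(r\omega)^2)\rceil$, return
$$G=\frac n{T_B}\sum_{i=1}^{T_B}\frac{\hat h(y+rQu_i)-\hat h(y-rQu_i)}{2r}u_i^\top,\qquad g=\frac n{T_B}\sum_{i=1}^{T_B}\frac{\hat f(y+rQu_i)-\hat f(y-rQu_i)}{2r}u_i .$$

**Algorithm 2:** Feedback-linearized probing.

Set $x=x_0$ and compute an initial gain $B$ as in Lemma B.3. For $t=0,\dots,T_G=\lceil8(\kappa+1)/(\eta\epsilon)\rceil$:

- **Step 1.** Set $Q=I$, $\omega=\kappa$ and $(G,g)=\mathrm{Probe}(x,B,Q,\omega)$. Replace $B$ by $G^\dagger$.
- **Step 2.** While $\omega>\eta$, set $Q\leftarrow Q-BG$, $\omega\leftarrow\omega/2$ and $(G,g)=\mathrm{Probe}(x,B,Q,\omega)$.
- **Step 3.** If $\|g\|\le\epsilon/2$, return $x$. Otherwise set $v=-Qg/\|g\|$.
- **Step 4.** Split $[0,\eta]$ into increments $\tau_j=\min\{2^{j-1}\zeta,\sqrt\zeta\}$, shortening the last one. Starting from $z_0=x$, predict
$$z_1=x+\tau_1v,\qquad z_{j+1}=z_j+\frac{\tau_{j+1}}{\tau_j}(z_j-z_{j-1}).$$
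After each prediction, correct the new point $C$ times by $z\leftarrow z-B\hat h$, where $\hat h$ averages $T_A$ measurements at $z$. Set $x$ to the last corrected point.

If the loop ends, return $x$.

### 3.2. Theoretical Guarantees on Safety and Stationarity

Fix $\kappa\ge2$. Let $\mathcal M=\{x:h(x)=0\}$ and $\mathcal D=\{x:\operatorname{dist}(x,\mathcal M)<1/\kappa\}$.

**Assumption 1 (Feasible start).** A point $x_0\in\mathcal M$ is given, and $f(x_0)-\inf_{\mathcal M}f\le\kappa$.

**Assumption 2 (Objective regularity).** On $\mathcal D$, the gradient $\nabla f$ is $\kappa$-Lipschitz and has norm at most $\kappa$.

**Assumption 3 (Constraint regularity).** On $\mathcal D$, the Jacobian $J_h$ is $\kappa$-Lipschitz in operator norm, and its $m$ singular values lie in $[1/\kappa,\kappa]$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $\epsilon\in(0,1]$, $\delta>0$, $\sigma\ge0$ and $\beta\in(0,1)$. Algorithm 2 makes at most*

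$$C\,\mathcal N\log^3(2\mathcal N/\beta)$$

*queries. With probability at least $1-\beta$, its run is $\delta$-safe and its output is $\epsilon$-stationary.*

The proof is in Appendix B.

## 4. Fundamental Limits

### 4.1. Learning Requires Violation

The mechanism is already visible for linear constraints. Let $\Theta\in\mathbb R^{m\times d}$ have independent $N(0,1)$ entries. At time $t$, a learner chooses $\phi_t\in\mathbb R^d$ and $y_t\in\mathbb R^m$ from its history $\mathcal F_{t-1}$. It then observes

$$h_t:=y_t-\Theta\phi_t$$

plus independent $N(0,\sigma^2I_m)$ noise. The initial information $\mathcal F_0$ is independent of $\Theta$ and of this noise.

Given $\mathcal F_t$, the rows of $\Theta$ are independent Gaussian vectors with a common covariance $\Sigma_t$. We measure the number of directions learned by $\Delta_t$:

$$\Sigma_t=\Big(I+\sigma^{-2}\sum_{s\le t}\phi_s\phi_s^\top\Big)^{-1},\qquad \Delta_t:=\operatorname{tr}(I-\Sigma_t).$$

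**Lemma 1.** *Let $\sigma>0$ and let $\tau$ be a bounded stopping time.*

*(a) $0\le\Delta_t-\Delta_{t-1}\le\min\{1,\|\phi_t\|^2/\sigma^2\}$.*

*(b) The posterior mean $\mu_\tau$ of the first row of $\Theta$ satisfies $\mathbb E\|\mu_\tau\|^2=\mathbb E\Delta_\tau$.*

*(c) $\mathbb P\big(\sum_{t\le\tau}\|h_t\|^2<\tfrac12\sigma^2m\Delta_\tau\ \big|\ \mathcal F_\tau\big)\le e^{-m\Delta_\tau/12}$.*

The proof is in Appendix E. The lemma says that learning even one row of $\Theta$ to constant correlation costs energy of order $\sigma^2md$.

### 4.2. Lower Bounds and Optimality

A nonlinear constraint can impose this cost about $\epsilon^{-2}$ times. Let $\Lambda=\log(n(1+\sigma)/\epsilon)$. For a small absolute constant $\epsilon_0$ and a large absolute constant $C_*$, assume

$$1\le m\le n/2,\qquad \sigma>0,\qquad 0<\epsilon\le\epsilon_0,\qquad n\ge C_*\Lambda^2. \tag{4}$$

**Theorem 2 (Unavoidable violation).** *Assume (4). For every algorithm there is a problem satisfying Assumptions 1–3 with $\kappa=2$, with a fixed linear objective, on which the following holds with probability at least $3/4$. Either the output is not $\epsilon$-stationary, or*

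$$\mathcal E\ge\frac{c\,\sigma^2mn}{\epsilon^2\log^4(1/\epsilon)}\qquad\text{and}\qquad \#\{\text{queries}\}\ge\frac{c}{\log^9(1/\epsilon)}\Big(\frac n{\epsilon^2}+\frac{n^2\sigma^2}{\epsilon^6}\Big). \tag{5}$$

Let $\mathcal E^\star(\epsilon)$ be the infimum of all $E$ for which some algorithm returns an $\epsilon$-stationary point with $\mathcal E\le E$. Let $N^\star(\epsilon,\delta)$ be the least budget with which some algorithm returns an $\epsilon$-stationary point in a $\delta$-safe run. In both definitions, success is required with probability at least $2/3$ on every problem satisfying Assumptions 1–3.

**Theorem 3 (The price of feasibility).** *Assume (4).*

*(i) If $\sigma\ge\epsilon^2/n^2$, then*
$$\frac c{\Lambda^4}\,\frac{\sigma^2mn}{\epsilon^2}\le\mathcal E^\star(\epsilon)\le C\Lambda^3\,\frac{\sigma^2mn}{\epsilon^2}.$$

*(ii) For every $\delta>0$,*
$$\frac{c\,\mathcal N}{\log^9\mathcal N}\le N^\star(\epsilon,\delta)\le C\,\mathcal N\log^3\mathcal N .$$

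The proofs are in Appendices C and D.

**Remark 1 (Interpretation of the bounds).** For $\sigma\ge\epsilon^2$ there are three regimes.

| Tolerance | $N^\star$, up to logarithms | Bottleneck |
|---|---|---|
| $\delta\ge\epsilon^2\sqrt{m/n}$ | $\sigma^2n^2\epsilon^{-6}$ | estimating descent directions |
| $\epsilon^2/n^2\le\delta\le\epsilon^2\sqrt{m/n}$ | $\sigma^2mn\,\epsilon^{-2}\delta^{-2}$ | spending the energy $\mathcal E^\star$ at $\delta^2$ per query |
| $\delta\le\epsilon^2/n^2$ | $\sigma^2m\,\epsilon^{-1}\delta^{-5/2}$ | following the feasible set between iterates |

In the first regime safety is free, because (5) also applies to unsafe algorithms. At $\delta=\epsilon^2\sqrt{m/n}$, Algorithm 2 attains the least energy and the least number of queries simultaneously.

The third rate does not involve $n$. This agrees with the observation in [1] that the effort of maintaining feasibility scales with $m$. The second rate shows the limit of that observation under noise: finding where to move involves all $mn$ entries of the Jacobian.

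## 5. Conclusions

Optimizing under noisy black-box equality constraints requires a violation energy of order $\sigma^2mn/\epsilon^2$. Applying feedback linearization to the probes attains this limit and gives the optimal number of queries at every safety tolerance, up to logarithmic factors.

Several questions remain. We have not optimized the logarithms or the dependence on $\kappa$, and we report no experiments. The algorithm returns a stationary point but no accurate multiplier. The results concern unbiased Gaussian noise and Lipschitz first derivatives. Biased measurements, or uniformly bounded third derivatives as assumed in [1], may lead to different rates.

## Appendix A. Other Related Works

The view of multipliers as control inputs used in [1] builds on [4]. Sequential quadratic programming with bounded noise is analyzed in [5]. For strictly feasible inequality constraints, [3] uses $\widetilde O(n^2\epsilon^{-7})$ safe noisy values, and [6] improves the accuracy dependence for one constraint and stochastic gradients. Lower bounds for noisy constraints in convex and online settings appear in [7, 8]. We know of no earlier bound of the form in Theorem 3(i), or of the terms containing $m\sigma^2$ in (3). These are our main contribution, and the other terms are included to locate the transitions.

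Without constraints, the upper bound $n^2\epsilon^{-6}$ is known; see [9]. Xia and Yuan [10] prove lower bounds of $n\epsilon^{-2}$ for exact values and $n\epsilon^{-4}$ for reusable sample functions, when $n\gtrsim\epsilon^{-2}\log(1/\epsilon)$.

Our hard instance uses the hidden chain and the bounded change of variables of Carmon, Duchi, Hinder and Sidford [11]. The radial confinement, and the charging of one estimation problem per stage through a simulator, also appear in [10], which is the closest construction. Multiscale hidden paths give lower bounds for exact gradients in fixed dimension [12].

The link between information and control cost underlies lower bounds in adaptive control [13, 14], and Lemma 1 is an elementary statement of this kind. Amplifying the residual error in (2) is analogous to Schalkwijk–Kailath feedback coding [15]. Step 4 of Algorithm 2 is secant continuation [16]. The spherical smoothing identity in Lemma B.1 is standard [17].

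## Appendix B. Proof of Theorem 1

**Notations.** Let $\gamma=K^{-2}$ and $\varrho=1/(4K^2)$. We fix the constants in this order: $c_0$, those in the batch sizes and the number of corrections, $c_1$, $c_2$, and the one in $\iota$. The constants in bounds on distances and violations do not depend on $c_1$ or $c_2$.

We use the concentration facts (F1)–(F4) of Appendix E. Each use fails with conditional probability at most $e^{-\iota}$, and we argue on the event that none fails.

For $H:\mathbb R^k\to\mathbb R^m$ with $k\ge m$, call $(H,x,B)$ *regular* if

- $J_H$ is $K$-Lipschitz and bounded by $K$ on the ball $\mathbb B(x,\varrho)$;
- $\|B\|\le K$ and $\|I-J_H(x)B\|\le1/4$.

Then $\|I-J_HB\|\le1/2$ throughout the ball. If $y$ and $y-Bw$ lie in the ball, integration gives $\|H(y-Bw)-H(y)+w\|\le\|w\|/2$. Hence

$$\|w\|\le2\|H(y-Bw)-H(y)\|, \tag{B.1}$$

$$\|w-H(y)\|\le\zeta/8\quad\Longrightarrow\quad\|H(y-Bw)\|\le\tfrac12\|H(y)\|+\tfrac3{16}\zeta. \tag{B.2}$$

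Both statements also hold for an average of translates of $H$, provided that all points involved lie in the ball.

*Proof of Theorem 1.* We show that every iteration starts with

$$(h,x,B)\text{ regular},\qquad\|h(x)\|\le\zeta,\qquad\operatorname{dist}(x,\mathcal M)\le2K\zeta. \tag{B.3}$$

Lemma B.3 gives this initially. Assume (B.3) and write $J=J_h(x)$. Every call has $\omega>\eta/2$, so $\zeta\le c_0\omega$ for small $c_2$.

*Shaping.* In Step 1, Lemma B.1 gives $\|G-J\|\le1/(64\kappa)$. The new gain therefore satisfies $\|B\|\le2\kappa$ and $\|I-JB\|=\|(G-J)G^\dagger\|\le1/32$.

In Step 2, suppose that $\|JQ\|\le\omega$. Then $\|G-JQ\|\le\gamma\omega$, and (2) gives $\|JQ^+\|\le\omega/32+2\gamma\omega\le\omega/2$. Since $\|G\|\le2\omega$ and the values of $\omega$ sum to at most $2\kappa$, we always have $\|Q\|\le1+8\kappa^2\le K^2$. Thus Lemma B.1 applies to every call.

At the end, $\|JQ\|\le\eta$ and the range of $I-Q$ lies in the range of $B$. With $g^\star=Q^\top\nabla f(x)$, Lemma B.1 gives $\|g-g^\star\|\le\gamma(\eta+\|g^\star\|)$. Hence $\|g-g^\star\|\le2\gamma(\eta+\|g\|)$.

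*Termination.* If $\|g\|\le\epsilon/2$, then $\|g^\star\|\le0.6\epsilon$. For a unit vector $u\in\ker J$, write $Qu=u-Bw$. Then $JQu=-JBw$, so $\|w\|\le2\eta$ and

$$\nabla f(x)^\top u=g^{\star\top}u+\nabla f(x)^\top Bw\le0.6\epsilon+4\kappa^2\eta\le\epsilon .$$

Since $R(x)$ is the norm of the projection of $\nabla f(x)$ onto $\ker J$, we get $R(x)\le\epsilon$.

*Descent.* If $\|g\|>\epsilon/2$, then $\|g-g^\star\|\le\|g\|/2$. It follows that $\nabla f(x)^\top v\le-\epsilon/4$, $\|Jv\|\le\eta$ and $\|v\|\le K^2$. By Lemma B.2, the next point is $x^+=x+\eta v-Bw$ with $\|w\|\le C\eta^2$ and $\|h(x^+)\|\le\zeta$. For small $c_1$,

$$f(x^+)\le f(x)-\eta\epsilon/4+C\eta^2\le f(x)-\eta\epsilon/8 .$$

Started at $x^+$, the exact iteration $y\mapsto y-Bh(y)$ halves $\|h\|$ at each step and moves by at most $2K\zeta$ in total. Therefore $\operatorname{dist}(x^+,\mathcal M)\le2K\zeta$ and $\mathbb B(x^+,\varrho)\subset\mathcal D$. Moreover, $\|I-J_h(x^+)B\|\le1/32+C\eta\le1/4$. This restores (B.3).

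By (B.3), $f(x)\ge\inf_{\mathcal M}f-1$ at all iterates. The algorithm must therefore stop in Step 3 before the loop ends.

*Safety and cost.* By Lemmas B.1–B.3, every query has $\|h\|\le C\zeta\le\delta$ for small $c_2$. The output is safe by (B.3). There are $O(\epsilon^{-2})$ iterations, each with $O(\iota)$ calls to Probe and one execution of Step 4. The batch sizes are deterministic, and the total is at most $C\iota^3\mathcal N(\epsilon,\zeta)$.

We have $\zeta\asymp\min\{\delta,\epsilon^2\}$ and $\mathcal N(\epsilon,\epsilon^2)\le3(n\epsilon^{-2}+n^2\sigma^2\epsilon^{-6})$. So the total is at most $C\iota^3\mathcal N$. The probability that some concentration bound fails is at most $C\iota^3\mathcal Ne^{-\iota}\le\beta$. ∎

### B.1. Bounding the Violation and Error of the Probes

**Lemma B.1.** *Let $(H,x,B)$ be regular, with $\|Q\|\le K^2$, $\|J_H(x)Q\|\le\omega\le K$ and $\|H(x)\|\le\zeta\le c_0\omega$. Run Algorithm 1 on $H$, with $k$ in place of $n$. Then every query has $\|H\|\le C\zeta$, the estimate satisfies $\|G-J_H(x)Q\|\le\gamma\omega$, and the number of queries is at most*

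$$C\iota^2\big(k+k^2\sigma^2/\omega^4+km\sigma^2/\zeta^2\big). \tag{B.4}$$

*If $\nabla f$ is $K$-Lipschitz on the ball, then also $\|g-Q^\top\nabla f(x)\|\le\gamma(\omega+\|Q^\top\nabla f(x)\|)$.*

*Proof.* Let $\bar H_s(y)=\mathbb E\,H(y+sQu)$ and $s_j=jr/j_*$. Since $\mathbb Eu=0$,

$$\|\partial_s\bar H_s(y)\|=\big\|\mathbb E\,[(J_H(y+sQu)-J_H(y))Qu]\big\|\le K^5s. \tag{B.5}$$

Let $y_j$ be the center after round $j$. We prove by induction that

$$\|\bar H_{s_j}(y_j)\|\le\zeta,\qquad\|y_j-x\|\le2K(2\zeta+K^5r^2). \tag{B.6}$$

This holds for $y_0=x$.

Every point within $K^2r+2K\zeta$ of a center obeying (B.6) lies within $C_1c_0\omega$ of $x$, where $C_1$ does not depend on $c_0$. Choose $c_0$ so that all such points $z$ lie in $\mathbb B(x,\varrho)$ and satisfy

$$\|(J_H(z)-J_H(x))Q\|\le K^3\|z-x\|\le\gamma\omega/2. \tag{B.7}$$

For such a center $y$ and for $s\le r$, the map $u\mapsto H(y+sQu)$ is then $2r\omega$-Lipschitz on the unit ball. By (F1), (F2) and the choice of $r$, each sampled value is within $Cr\omega\sqrt{m\iota/k}\le C\zeta$ of $\bar H_s(y)$. Likewise, the average of $T_A$ measurements has error at most $C(\zeta+\sigma\sqrt{m\iota})/\sqrt{T_A}\le\zeta/8$.

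Assume (B.6) for $j-1$. By (B.5), $\|\bar H_{s_j}(y_{j-1})\|\le\zeta+K^5r^2/j_*\le5\zeta/4$. So the queries of round $j$ have $\|H\|\le C\zeta$, and the center moves by at most $2K\zeta$. Now (B.2) gives $\|\bar H_{s_j}(y_j)\|\le13\zeta/16$. Since $y_j-x$ lies in the range of $B$ and $\|\bar H_{s_j}(x)\|\le\zeta+K^5r^2$, inequality (B.1) gives the second part of (B.6). The queries of Step 3 obey the same violation bound.

For the final center $y$, the divergence theorem gives $\mathbb E\,G=\mathbb E\,J_H(y+rQw)Q$, with $w$ uniform in the unit ball. By (B.7), the bias is at most $\gamma\omega/2$.

The noisy difference quotient is centered, and by (F1) it is $C(\omega/\sqrt k+\sigma/r)$-sub-Gaussian. The vector $ku$ is $C\sqrt k$-sub-Gaussian. Hence (F3) gives

$$\|G-\mathbb EG\|\le C\big(\omega+\sigma\sqrt k/r\big)\sqrt{k\iota/T_B}\le\gamma\omega/2 .$$

The argument for $g$ is the same, because $u\mapsto f(y+rQu)$ is $r(\omega+\|Q^\top\nabla f(x)\|)$-Lipschitz.

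Finally, $r^2\le c_0\zeta\sqrt k$ gives $j_*\le C\sqrt k$, and $(r\omega)^{-2}\le C\omega^{-4}+m\iota/(k\zeta^2)$. Thus $j_*T_A+2T_B$ is bounded by (B.4). ∎

### B.2. Bounding the Violation between Iterates

**Lemma B.2.** *Let $(h,x,B)$ be regular, with $\|h(x)\|\le\zeta$, $\|v\|\le K^2$ and $\|J_h(x)v\|\le\eta$. Step 4 of Algorithm 2 ends at $x^+=x+\eta v-Bw$ with $\|w\|\le C\eta^2$ and $\|h(x^+)\|\le\zeta$. It makes at most $C\iota^2(\eta/\sqrt\zeta)(1+m\sigma^2/\zeta^2)$ queries, each with $\|h\|\le C\zeta$.*

*Proof.* Let $s_j=\tau_1+\dots+\tau_j$. The corrected points have the form $z_j=x+s_jv-Bw_j$. Suppose that $z_0,\dots,z_j$ lie in $\mathbb B(x,\varrho)$ and have $\|h\|\le\zeta$.

Taylor's formula gives $\|h(x+s_jv)\|\le C\eta^2$, so $\|w_j\|\le C\eta^2$ by (B.1). For $j\ge1$, applying (B.1) at $z_{j-1}+\tau_jv$ gives $\|w_j-w_{j-1}\|\le2(2\zeta+K^3\tau_j)$. Hence $\|z_j-z_{j-1}\|\le C\sqrt\zeta$.

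Let $\vartheta=\tau_{j+1}/\tau_j\le2$. Expanding $h$ at $z_j$, the predicted point $z$ satisfies

$$\|h(z)\|\le(1+\vartheta)\|h(z_j)\|+\vartheta\|h(z_{j-1})\|+C\|z_j-z_{j-1}\|^2\le C\zeta .$$

The first prediction obeys the same bound because $\tau_1=\zeta$. By (F2) and (B.2), a constant number of corrections brings $\|h\|$ below $\zeta$, and each moves the point by at most $C\zeta$. All these points lie within $C\eta\le\varrho$ of $x$, which closes the induction.

There are at most $C(\log(1/\zeta)+\eta/\sqrt\zeta)$ increments, each costing $CT_A$ queries. ∎

### B.3. Finding the Initial Gain

Centering the probes already requires a gain. We first find one on a random subspace of dimension $\widetilde O(m)$, in the spirit of [1], and then double the dimension repeatedly.

**Lemma B.3.** *A gain $B$ with $(h,x_0,B)$ regular can be found with $C\iota^3(n+n^2\sigma^2+nm\sigma^2/\zeta^2)$ queries, each with $\|h\|\le C\zeta$.*

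*Proof.* Let $U$ be a Haar orthogonal matrix, with first $k$ columns $U_k$. Start from $k=\min\{n,\lceil Cm\iota\rceil\}$ and pass to $k'=\min\{n,2k\}$ until $k=n$. Define

$$H_k(w)=\frac nk\,h\big(x_0+\sqrt{k/n}\,U_kw\big).$$

Then $H_k(0)=0$, and $J_{H_k}$ is $\kappa$-Lipschitz on $\mathbb B(0,\varrho)$. By (F4), the singular values of $J_{H_k}(0)$ lie in $[1/(2\kappa),2\kappa]$. Measurements of $H_k$ have noise level $\sigma_k=\sigma n/k$. We use the tolerance $\zeta_k=\min\{\zeta n/k,c_0\}$, with $Q=I$ and $\omega=2\kappa$.

For the first $k$, run only Step 3 of Algorithm 1, with $y=0$ and $r=\zeta_k$. This needs no gain, and its queries have $\|H_k\|\le K\zeta_k$. The error analysis of Lemma B.1 applies unchanged. For each later $k$, run the whole of Algorithm 1.

In either case $\|G-J_{H_k}(0)\|\le1/(32\kappa)$. Hence $\|G^\dagger\|\le4\kappa$ and $\|I-J_{H_k}(0)G^\dagger\|\le1/8$. Pad $\sqrt{k'/k}\,G^\dagger$ with zero rows to obtain $B'$. Then $\|B'\|\le K$ and $J_{H_{k'}}(0)B'=J_{H_k}(0)G^\dagger$, so $(H_{k'},0,B')$ is regular. At $k=n$, take $B=UG^\dagger$.

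Every query has $\|h\|\le C\zeta_kk/n\le C\zeta$. Each of the $O(\iota)$ rounds costs at most

$$C\iota^2\big(k+k^2\sigma_k^2+km\sigma_k^2/\zeta_k^2\big)\le C\iota^2\big(n+n^2\sigma^2+nm\sigma^2/\zeta^2\big).$$

For the first round, this uses $k\le Cm\iota$. ∎

## Appendix C. Proof of Theorem 2

The hard constraint is built on a binary tree with a hidden Gaussian matrix at each node. The matrices become visible one at a time, and stationarity requires reaching the root. A very small random polynomial is added so that exhaustive search also costs energy.

### C.1. The Hard Instance

Let $\theta=1/400$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,3\theta]$ and $1$ on $[4\theta,\infty)$. Let $\Upsilon(a)=\int_{-\infty}^a\Psi(s+2\theta)\,ds$. Then $\Upsilon=0$ on $(-\infty,\theta]$ and $\Upsilon'=1$ on $[2\theta,\infty)$. Write

$$\langle z\rangle=\sqrt{1+\|z\|^2},\qquad\rho(z)=z/\langle z\rangle .$$

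The first two derivatives of $\rho$ and of $1/\langle z\rangle$ are bounded by absolute constants.

Let $L$ be the largest integer with $L^32^L\le c_3\epsilon^{-2}$, for a small absolute constant $c_3$. Set $T=2^L$ and $d=\lfloor(n-m)/(2L+1)\rfloor$. By (4),

$$L\asymp\log(1/\epsilon),\qquad T\ge c\,\epsilon^{-2}L^{-3},\qquad d\ge cn/L\ge cC_*\Lambda. \tag{C.1}$$

Take a complete binary tree with leaves at level $0$ and root $o$ at level $L$. The left and right children of $\nu$ are $\nu0$ and $\nu1$. The variable $p$ has $2L+1$ blocks $p_b\in\mathbb R^d$. The root has its own block. At each lower level, all left children share one block and all right children share another. For a block $b$ at level $\ell(b)$, put $z_b=2^{-\ell(b)/2}p_b$.

Give each node $\nu$ an independent matrix $A_\nu\in\mathbb R^{m\times d}$ with independent $N(0,1/d)$ entries. If $b$ is the block of $\nu$, let

$$\rho_\nu=\rho(z_b),\qquad a_\nu=\mathbf e_1^\top A_\nu\rho_\nu,\qquad\psi_\nu=\Psi(a_\nu).$$

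Let $H_\ell=6(\ell+1)2^\ell$. For a leaf, set $\Gamma_\nu=2\mathbf e_1+A_\nu\rho_\nu$. For a node at level $\ell\ge1$, set

$$\begin{aligned}\Gamma_\nu={}&(1-\psi_{\nu0})\Gamma_{\nu0}+\psi_{\nu0}\big(H_{\ell-1}\mathbf e_1+\Gamma_{\nu1}\big)+2^{\ell-1}\big(\Upsilon(a_{\nu0})+\Upsilon(a_{\nu1})\big)\mathbf e_1\\&+2^\ell\psi_{\nu0}\psi_{\nu1}\big(2\mathbf e_1+A_\nu\rho_\nu\big).\end{aligned}\tag{C.2}$$

Next, define the unit vector

$$\pi(p)=2^{-1/2}\Big(1,\ (2L+1)^{-1/2}\big(\rho(z_b),1/\langle z_b\rangle\big)_b\Big),$$

which has dimension at most $3n$. Let $Z$ be an independent tensor of order $n$ with independent standard Gaussian entries. Set

$$\Xi(p)=n^{-5}\,Z\cdot\big(\pi(p)^{\otimes n}-\pi(0)^{\otimes n}\big),\qquad V(p)=\sum_b2^{\ell(b)}\big(\langle z_b\rangle-1\big),$$

$$\bar F=(2+V+\Xi)\,\mathbf e_1-\Gamma_o .$$

Then $\bar F(0)=0$. We write $\bar F_1$ for the first coordinate of $\bar F$.

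**Lemma C.1.** *There is an absolute constant $C_0\ge1$ such that the following holds with probability at least $0.98$. The Jacobian of $\bar F$ is $C_0L^2$-Lipschitz and bounded by $C_0L2^{L/2}$. Moreover, $\bar F_1\ge-C_0L2^L$, and $\|\nabla\bar F_1\|\ge1/400$ wherever $a_o<2\theta$.*

The proof is in Section C.3. Put $w=800C_0L^2\epsilon$, $\alpha=800\epsilon w$ and $F(p')=\alpha\bar F(p'/w)$. For $x=(p',y)$ with $y\in\mathbb R^m$, define

$$f(x)=y_1,\qquad h(x)=y-F(p'),\qquad x_0=0 .$$

Any remaining coordinates are unused. For a point $x$, the quantities $\rho_\nu$, $a_\nu$ and $\pi$ are evaluated at $p=p'/w$.

On the event of Lemma C.1, and for small $c_3$, the Jacobian $J_F$ is $1$-Lipschitz, $\|J_F\|\le1$ and $F_1\ge-1$. Since $J_h=[-J_F,\ I]$, Assumptions 1–3 hold with $\kappa=2$. Substituting $q=\mathbf e_1+\lambda$ gives

$$R(x)^2=\min_q\big(\|\nabla F_1-J_F^\top q\|^2+\|q\|^2\big)\ge\tfrac12\|\nabla F_1\|^2 .$$

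If $a_o<2\theta$, then $\|\nabla F_1\|\ge2\epsilon$. Therefore

$$R(x)\le\epsilon\quad\Longrightarrow\quad a_o\ge2\theta. \tag{C.3}$$

### C.2. The Main Argument

*Proof of Theorem 2.* Probabilities refer to both the random instance and the run. Measurements of $f$ carry no information about the instance, so we treat their noise as part of the algorithm's randomness.

**Step 1: a wide search is expensive.** Call two points *close* if their vectors $\rho(z_b)$ differ by at most $\theta/8$ in every block. Call a query *fresh* if it is not close to any earlier fresh query. Let

$$M=1+\big\lceil n^2\epsilon^{-6}(1+\sigma^2)(1+2\sigma^2n^{10}/\alpha^2)\big\rceil,\qquad\text{so that }\log M\le C\Lambda .$$

Two points that are not close satisfy $0\le\pi(p)^\top\pi(\tilde p)\le1-c/L$. By (4), $(1-c/L)^n\le1/(2M)$. The tensors $\pi^{\otimes n}$ at $M$ fresh queries therefore have Gram matrix $\succeq I/2$. Subtracting $\pi(0)^{\otimes n}$ from all of them is a rank-one change, so at least $M-1$ squared singular values remain at least $1/2$.

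Condition on all the $A_\nu$. The first constraint then follows the model of Lemma 1 with the single row $Z$ and features $\alpha n^{-5}(\pi(p)^{\otimes n}-\pi(0)^{\otimes n})$. The other constraints carry no information about $Z$. Note that $\Delta_t=\sum_i\lambda_i/(\sigma^2+\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\sum_{s\le t}\phi_s\phi_s^\top$. At the $M$th fresh query, this gives

$$\Delta_t\ge\frac{M-1}{1+2\sigma^2n^{10}/\alpha^2}\ge n^2\epsilon^{-6}.$$

By Lemma 1(c), outside an event of probability $0.02$, every run with $M$ fresh queries satisfies both bounds in (5).

We may therefore modify the algorithm to stop after its $M$th fresh query. Call a subset of the unit ball of $\mathbb R^d$ *narrow* if it is covered by $M+1$ balls of radius $\theta/8$ centered in the unit ball. Whatever answers the modified algorithm receives, its queries and output give a narrow set of values of $\rho$ in each block.

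Let $S$ be narrow, and let $X$ be a centered Gaussian vector with covariance $\preceq I$. Bounding $X^\top\rho$ by $\theta\sqrt d/4$ at the centers, and $\|X\|$ by $2\sqrt d$, gives

$$\mathbb P\Big(\sup_{\rho\in S}X^\top\rho>\tfrac12\theta\sqrt d\Big)\le(M+1)e^{-\theta^2d/32}+e^{-d/2}\le\frac1{100T}. \tag{C.4}$$

The last inequality follows from (C.1).

**Step 2: revealing the matrices in stages.** Order the nodes in post-order: left subtree, right subtree, parent. Let $\nu_1,\dots,\nu_T$ be the leaves in this order. In *stage $j$*, the tensor $Z$ and the matrices of all nodes preceding $\nu_j$ are *revealed*. Define $\bar F^{(j)}$ by replacing $\Psi(a_\mu)$ and $\Upsilon(a_\mu)$ with zero for every unrevealed node $\mu$. Then

$$\bar F=\bar F^{(j)}\quad\text{at every point where }a_\mu\le\theta\text{ for all unrevealed }\mu. \tag{C.5}$$

We claim that

$$\bar F^{(j)}=P_j-\Omega_jA_{\nu_j}\rho_{\nu_j},\qquad0\le\Omega_j\le1, \tag{C.6}$$

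where the functions $P_j$ and $\Omega_j$ depend only on revealed data. Indeed, let $\mu\ne\nu_j$ be unrevealed. There are two cases.

- The node $\mu$ is an ancestor of $\nu_j$. Then one of its children is unrevealed, so the last term of (C.2) for $\mu$ vanishes.
- The node $\mu$ lies in the right subtree of a node $\nu$ whose left subtree contains $\nu_j$. Then $\nu0$ is unrevealed, so that right subtree has coefficient zero.

The coefficient of $\Gamma_{\nu_j}$ is a product of factors in $[0,1]$ that involve only revealed matrices. This proves (C.6).

Consider a simulator that starts in stage $1$. On receiving a query or the output, it *examines* the point. While $j\le T$ and $a_{\nu_j}>\theta$, it completes stage $j$ and examines the same point in stage $j+1$. It then answers a query using $\bar F^{(j)}$, where $\bar F^{(T+1)}=\bar F$. It uses the same noise as the true oracle.

Call the simulated run *lucky* if some point examined in some stage $j\le T$ has $a_\mu>\theta$ for an unrevealed $\mu\ne\nu_j$. For a fixed $\mu$, the stages in question form an initial part of the run in which $A_\mu$ is never used. The points examined there are thus independent of $A_\mu$. By (C.4) and a union bound over fewer than $2T$ nodes, the run is lucky with probability at most $0.02$.

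If the run is not lucky, it coincides with the true run by (C.5). The root is unrevealed in every stage $j\le T$. Hence, by (C.3), an $\epsilon$-stationary output then requires all $T$ stages to be completed.

**Step 3: the cost of one stage.** Let $c_\theta=\theta^2/400$. Call a completed stage *expensive* if the queries answered in it have

$$\text{simulated energy}\ge\tfrac12c_\theta\sigma^2md\qquad\text{and}\qquad\text{number}\ge c_\theta d\max\{1,d\sigma^2/\alpha^2\}. \tag{C.7}$$

Call it *cheap* otherwise.

Condition on the history at the start of stage $j$, including the revealed data and the pending point. The matrix $\Theta=\sqrt d\,A_{\nu_j}$ has not been used, so it is still standard Gaussian. Consider the auxiliary run in which the algorithm is answered by $\bar F^{(j)}$ until it stops. This run agrees with the simulation until stage $j$ is completed. By (C.6), it follows the model of Lemma 1 with

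$$\phi_t=-\alpha\Omega_j\rho_t/\sqrt d,\qquad\|\phi_t\|^2\le\alpha^2/d,$$

where $\rho_t$ is the value of $\rho_{\nu_j}$ at its $t$th point. The output counts as the last point.

Let $\tau$ be the first time at which $\Delta_t\ge c_\theta d$, or the number of queries of the auxiliary run if there is no such time. By Lemma 1(a), $\Delta_\tau\le2c_\theta d$. By Lemma 1(b) and Markov's inequality,

$$\mathbb P\big(\|\mu_\tau\|>\tfrac12\theta\sqrt d\big)\le8c_\theta/\theta^2=0.02 .$$

The set $\{\rho_1,\dots,\rho_{\tau+1}\}$ is narrow and $\mathcal F_\tau$-measurable. Apply (C.4), conditionally on $\mathcal F_\tau$, to the first row of $\Theta$ minus $\mu_\tau$. With probability at least $0.97$, none of the first $\tau+1$ points has $a_{\nu_j}>\theta$.

On that event, the stage can be completed only if the auxiliary run has more than $\tau+1$ points. This forces $\Delta_\tau\ge c_\theta d$. Lemma 1(a) then gives the second bound in (C.7). Lemma 1(c) gives the first, except with probability $e^{-c_\theta d/12}\le0.02$. Thus stage $j$ is cheap with probability at most $1/20$.

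**Step 4: summing over the stages.** By Markov's inequality, at least $T/2$ stages are cheap with probability at most $0.1$. The exceptional events of Lemma C.1 and of Steps 1 and 2 have total probability at most $0.06$.

With probability at least $0.84$, the instance therefore satisfies Assumptions 1–3, and an $\epsilon$-stationary output implies either (5) or at least $T/2$ expensive stages. In the latter case, summing (C.7) and using (C.1) and $\alpha\le CL^2\epsilon^2$ gives

$$\mathcal E\ge\frac{c\,\sigma^2mn}{\epsilon^2L^4},\qquad\#\{\text{queries}\}\ge c\Big(\frac n{\epsilon^2L^4}+\frac{n^2\sigma^2}{\epsilon^6L^9}\Big).$$

These bounds imply (5). Averaging over the instance yields a fixed problem with the stated property. ∎

### C.3. Bounding the Derivatives of the Hard Instance

*Proof of Lemma C.1.* Let $u_\nu^\top$ be the first row of $A_\nu$. By (F5) and (C.1), with probability at least $0.99$, all nodes satisfy $\|u_\nu\|\in[1/2,2]$ and $\|A_\nu\|\le2+\sqrt{m/d}\le CL$.

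The norm of $Z$ as a multilinear form is at most twice its maximum over $n$-tuples from a $1/(2n)$-net of the sphere. There are at most $(5n)^{3n^2}$ such tuples, so this norm is at most $Cn^2$ with probability at least $0.99$. The first two derivatives of $\pi$ are bounded by an absolute constant. Hence $\Xi$ and its first two derivatives are bounded by $Cn^{-5}\cdot n^2\cdot n^2\le1/400$. We work on these two events.

*Upper bounds.* Let $G_\nu=\mathbf e_1^\top\Gamma_\nu$. We have $|a_\nu|\le2$, $0\le\Upsilon(a_\nu)\le2$ and $H_\ell=2H_{\ell-1}+6\cdot2^\ell$. Induction in (C.2) gives

$$0\le G_\nu\le H_\ell\quad\text{at level }\ell. \tag{C.8}$$

Since $V\ge0$, this proves the lower bound on $\bar F_1$.

For $i=0,1,2$, let $b^{(i)}_\ell$ be the supremum of the norm of the $i$th derivative of $\Gamma_\nu$, over all points and all nodes at level $\ell$. Then $b_0^{(i)}\le CL$. At level $\ell$, the $i$th derivatives of $\rho_\nu$, $\psi_\nu$ and $\Upsilon(a_\nu)$ are at most $C2^{-i\ell/2}$. The children enter (C.2) through a convex combination, so

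$$\begin{aligned}b^{(0)}_\ell&\le b^{(0)}_{\ell-1}+CL2^\ell,\\ b^{(1)}_\ell&\le b^{(1)}_{\ell-1}+C2^{-\ell/2}\big(b^{(0)}_{\ell-1}+L2^\ell\big),\\ b^{(2)}_\ell&\le b^{(2)}_{\ell-1}+C2^{-\ell/2}b^{(1)}_{\ell-1}+C2^{-\ell}\big(b^{(0)}_{\ell-1}+L2^\ell\big).\end{aligned}$$

Summing gives $b_\ell^{(0)}\le CL2^\ell$, $b_\ell^{(1)}\le CL2^{\ell/2}$ and $b_L^{(2)}\le CL^2$. Also $\|\nabla V\|\le C2^{L/2}$ and $\|\nabla^2V\|\le1$. This proves both bounds on the Jacobian.

*Lower bound on the gradient.* Fix $p$ with $a_o<2\theta$. We find a node $\mu$, at some level $\ell_\mu$, such that $a_\mu\le4\theta$, the function $G_o$ depends near $p$ on the block of $\mu$ only through $a_\mu$, and

$$k:=2^{-\ell_\mu}\,\partial G_o/\partial a_\mu\ge1. \tag{C.9}$$

Call a node $\nu$ at level $\ell$ *current* if $a_\nu<2\theta$ and, near $p$, the difference $G_o-G_\nu$ is a nondecreasing function of $a_\nu$ plus a function of the other blocks at levels $\ge\ell$. The root is current. For a current node $\nu$, one of four cases applies.

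1. *The node $\nu$ is a leaf, or $a_{\nu0},a_{\nu1}>4\theta$.* Then $\partial G_\nu/\partial a_\nu=2^\ell$, and we take $\mu=\nu$.
2. *$a_{\nu0}<2\theta$.* Then $\psi_{\nu0}=0$ near $p$, and (C.2) shows that $\nu0$ is current.
3. *$a_{\nu0}>4\theta$ and $a_{\nu1}<2\theta$.* Then $\psi_{\nu0}=1$ and $\psi_{\nu1}=0$ near $p$, so $\nu1$ is current.
4. *Otherwise some child $\mu$ has $a_\mu\in[2\theta,4\theta]$.* Its block enters $G_\nu$ only through $a_\mu$. The term with $\Upsilon$ contributes $2^{\ell-1}$ to $\partial G_\nu/\partial a_\mu$. All other contributions are nonnegative, because $\Psi'\ge0$, $2+a_\nu\ge0$, $\partial G_\mu/\partial a_\mu\ge0$, and $H_{\ell-1}+G_{\nu1}-G_{\nu0}\ge0$ by (C.8). So (C.9) holds.

Descending from the root, we end in case 1 or case 4. In the block $b$ of the resulting node $\mu$,

$$\nabla_{p_b}(V-G_o)=2^{\ell_\mu/2}\big(\rho(z_b)-kJ_\rho(z_b)u_\mu\big).$$

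By Lemma E.1, this vector has norm at least $1/200$. Subtracting $\|\nabla\Xi\|\le1/400$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

*Proof of Theorem 3.* An event of probability at least $2/3$ intersects the event of Theorem 2. This gives the lower bound in (i).

For the upper bound in (i), apply Theorem 1 with $\beta=1/3$ and $\delta=\epsilon^2/n^2\le\sigma$. Then $\log\mathcal N\le C\Lambda$, each query has energy at most $\delta^2$, and

$$\delta^2\mathcal N=\frac{\sigma^2}{n^2\epsilon^2}+(\delta^2+m\sigma^2)\frac{2n}{\epsilon^2}\le\frac{5\sigma^2mn}{\epsilon^2}.$$

The upper bound in (ii) is Theorem 1. For the lower bound, a $\delta$-safe run with at most $N$ queries has $\mathcal E\le N\delta^2$. Theorem 2 therefore accounts for the terms $n^2\sigma^2/\epsilon^6$ and $(1+m\sigma^2/\delta^2)\,n/\epsilon^2$ of (3). If $\delta>\epsilon^2$, these dominate the remaining term. If $\delta\le\epsilon^2$, Lemma D.1 supplies it. ∎

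**Lemma D.1.** *If $m<n$, $\sigma>0$, $\epsilon\le\epsilon_0$ and $\delta\le\epsilon^2$, then*

$$N^\star(\epsilon,\delta)\ge\frac{c\,(1+m\sigma^2/\delta^2)}{\epsilon\sqrt{\delta\log(1/\delta)}} .$$

*Proof.* Write $x=(s,y)\in\mathbb R\times\mathbb R^m$, ignoring the other coordinates, and take $x_0=0$. Let $s_*=1/(4\epsilon)$. Let $f$ depend only on $s$, with derivative $-2\epsilon$ for $s\le s_*$ and $\min\{0,s-s_*-2\epsilon\}$ afterwards.

Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set

$$b=50\delta/\sqrt m,\qquad w=C_2\sqrt{\delta\log(1/\delta)},\qquad d=\lfloor s_*/w\rfloor .$$

For small $\epsilon_0$, the width $w$ is small and $d$ is large. With a standard Gaussian $\Theta\in\mathbb R^{m\times d}$, define

$$h(x)=y-\Theta\phi(s),\qquad\phi_i(s)=b\,S(s/w-i+1),\quad i=1,\dots,d .$$

Since $d\le1/\delta$, all columns of $\Theta$ have norm at most $C\sqrt{m\log(1/\delta)}$ with probability at least $0.99$. At each $s$, at most one $\phi_i$ has nonzero derivatives. For large $C_2$, the first two derivatives of $\Theta\phi$ are then bounded by $1$. Assumptions 1–3 hold, and $R(x)\ge\sqrt2\,\epsilon$ whenever $s\le s_*$.

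Take an algorithm with budget $N=N^\star(\epsilon,\delta)$. Pad its run with queries at $x_0$, and treat its output as query $N+1$. With probability at least $0.66$, all $N+1$ queries are safe and the last has $s>dw$.

Call a query *uncertain* if $\phi_t^\top\Sigma_{t-1}\phi_t>b^2/8$, where $\phi_t=\phi(s_t)$. Given the past, the value of $h$ at the first uncertain query is Gaussian with covariance $\phi_t^\top\Sigma_{t-1}\phi_t\,I_m$. By (E.1), this query is safe with probability at most

$$e^{m/2}\,\mathbb E\,e^{-m\|h\|^2/(2\delta^2)}\le(e/313)^{m/2}<0.1 .$$

So with probability at least $1/2$, the run is safe, passes $dw$, and has no uncertain query. We work on this event.

Every cell $((i-1)w,iw)$ contains a query. To see this, consider the first query with $s_t>(i-1)w$. All earlier features have $i$th coordinate zero. If $s_t\ge iw$, this gives $\phi_t^\top\Sigma_{t-1}\phi_t\ge b^2$, and the query would be uncertain.

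Let $\phi^{(i)}$ be the feature of a query in cell $i$, and let $\Sigma=\Sigma_{N+1}$. Since $\Sigma_t$ decreases, $\phi^{(i)\top}\Sigma\phi^{(i)}\le b^2/8$. The vectors $v_j=\phi^{(3j)}-\phi^{(3j-2)}$, for $j\le d/3$, have disjoint supports, and coordinate $3j-1$ of $v_j$ equals $b$. Hence $v_j^\top\Sigma v_j\le b^2/2\le\|v_j\|^2/2$, and

$$\Delta_{N+1}\ge\sum_j\frac{v_j^\top(I-\Sigma)v_j}{\|v_j\|^2}\ge\tfrac12\lfloor d/3\rfloor\ge d/8 .$$

Lemma 1(a) gives $N+1\ge d/8$. By Lemma 1(c), and because $e^{-d/96}<1/2$, some safe run has energy at least $\sigma^2md/16$. Therefore $(N+1)\delta^2\ge\sigma^2md/16$. The two inequalities prove the lemma. ∎

## Appendix E. Auxiliaries

Call a random vector *$b$-sub-Gaussian* if its inner product with every unit vector has $\psi_2$-norm at most $b$. We use the following standard facts, for $\iota\ge1$ and $m\le k$. They follow from spherical and Gaussian concentration, Bernstein's inequality and net arguments [18, Chapters 2–5 and 7].

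- **(F1)** If $\Phi$ is $a$-Lipschitz and $u$ is uniform on the unit sphere of $\mathbb R^k$, then $\Phi(u)-\mathbb E\Phi(u)$ is $Ca/\sqrt k$-sub-Gaussian.
- **(F2)** The average of $N$ independent centered $b$-sub-Gaussian vectors in $\mathbb R^m$ has norm at most $Cb\sqrt{m\iota/N}$, with probability at least $1-e^{-\iota}$.
- **(F3)** Let $X\in\mathbb R^m$ and $Y\in\mathbb R^k$ be $b$- and $b'$-sub-Gaussian, possibly dependent. The average of $N\ge k\iota$ independent copies of $XY^\top$ is within $Cbb'\sqrt{k\iota/N}$ of its mean in operator norm, with probability at least $1-e^{-\iota}$.
- **(F4)** Let $U_k$ consist of $k$ columns of a Haar orthogonal $n\times n$ matrix, with $k\ge Cm\iota$ or $k=n$. Then $\sqrt{n/k}\,U_k^\top$ preserves all norms on a fixed $m$-dimensional subspace within a factor of $2$, with probability at least $1-e^{-\iota}$.
- **(F5)** A standard Gaussian $m\times d$ matrix has norm at most $\sqrt m+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$. Any given row has norm in $[\sqrt d/2,2\sqrt d]$ with probability at least $1-2e^{-cd}$.

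For a scalar Gaussian variable $X$ with variance $v$ and any mean, direct integration gives

$$\mathbb E\,e^{-sX^2}\le(1+2sv)^{-1/2}\qquad(s\ge0). \tag{E.1}$$

*Proof of Lemma 1.* (a) By the Sherman–Morrison formula,

$$\Delta_t-\Delta_{t-1}=\frac{\|\Sigma_{t-1}\phi_t\|^2}{\sigma^2+\phi_t^\top\Sigma_{t-1}\phi_t}.$$

The claim follows from $0\preceq\Sigma_{t-1}\preceq I$.

(b) The first row has second moment $d=\mathbb E\|\mu_\tau\|^2+\mathbb E\operatorname{tr}\Sigma_\tau$.

(c) Condition on $\mathcal F_\tau$ and let $\Phi=[\phi_1,\dots,\phi_\tau]$. The $m$ coordinate sequences of $(h_t)_{t\le\tau}$ are independent Gaussian vectors with covariance $\Phi^\top\Sigma_\tau\Phi$. Its nonzero eigenvalues are those of

$$\Sigma_\tau\Phi\Phi^\top=\sigma^2(I-\Sigma_\tau).$$

Write them as $\sigma^2w_i$, where $w_i\in[0,1]$ and $\sum_iw_i=\Delta_\tau$. Diagonalizing, and using (E.1) and $1+w\ge2^w$ on $[0,1]$, we obtain

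$$\mathbb E\Big[\exp\Big(-\frac1{2\sigma^2}\sum_{t\le\tau}\|h_t\|^2\Big)\,\Big|\,\mathcal F_\tau\Big]\le\prod_i(1+w_i)^{-m/2}\le2^{-m\Delta_\tau/2}.$$

By Markov's inequality, the probability in (c) is at most $e^{m\Delta_\tau/4}\,2^{-m\Delta_\tau/2}\le e^{-m\Delta_\tau/12}$. ∎

**Lemma E.1.** *If $\|u\|\in[1/2,2]$, $k\ge1$ and $a:=u^\top\rho(z)\le1/100$, then $\|\rho(z)-kJ_\rho(z)u\|\ge1/200$.*

*Proof.* Let $q=1/\langle z\rangle$. Then $\|\rho\|^2=1-q^2$, and the vector in question is $v=\rho-kq(u-a\rho)$.

If $kq\le1/8$, then $\|v\|\ge\sqrt{63/64}-1/4>1/2$.

If $kq>1/8$, consider $u^\top v=a-kq(\|u\|^2-a^2)$. For $a\le-1/100$, this is at most $-1/100$. For $|a|\le1/100$, it is at most $1/100-(1/4-10^{-4})/8<-1/100$. Dividing by $\|u\|\le2$ gives the claim. ∎
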